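\documentclass[10pt]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\enc}[1]{\lceil #1 \rceil}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\suc}{\mathsf{s}}
\newcommand{\fs}{\mathsf{f}}
\newcommand{\cons}{\mathbin{\triangleleft}}
\newcommand{\snoc}{\mathbin{\triangleright}}
\newcommand{\emp}{\mathsf{emp}}
\newcommand{\nul}{\mathsf{null}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\UN}{\mathrm{UN}}
\newcommand{\ID}{\mathrm{ID}}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Cyclic Proofs Decide Multiplicity Equivalence\\
of Levelled Linear Predicates\\ over Numbers and Nested Lists}
\author{Claude}
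\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that multiplicity equivalence is decidable for inductive
predicates of any arity over natural numbers and arbitrarily nested
lists, provided that the rules are (i) \emph{linear}: each rule removes
a constructor and passes each variable on exactly once, and (ii)
\emph{levelled}: the arguments of each subgoal come from one nesting
depth. Lists may be consumed from both ends and at unrelated speeds,
elements may be kept for arbitrarily long, and numbers found in a list
may be counted down against other arguments. Over numbers and flat
lists of numbers, condition (ii) is vacuous. Consequently, equality of
least solutions is decidable for the unambiguous systems of this class,
although entailment between them is undecidable. The decision procedure
is a terminating search in a sound and complete cyclic proof system. It
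also applies to the encodings of these systems in Separation Logic.
\end{abstract}

\section{Introduction}

A data structure, or a relation between data structures, usually has
many inductive definitions. A list can be taken apart from its first
element or from its last. Two lists can be traversed together or one
after the other. An element can be checked as soon as it is found, or
put aside until a matching element turns up. A verification tool must
therefore compare definitions whose unfoldings have little in common.

Iosif and Serban \cite{IS17} obtain complete cyclic proof systems for
\emph{entailment} from the inclusion algorithm for tree automata. Their
restrictions ensure that the two sides can be unfolded and matched step
by step. They leave for future work the \emph{divergent} predicates,
whose unfolding trees do not match. Once divergence is allowed without
further conditions, entailment is undecidable, already for deterministic
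definitions over two lists (Theorem \ref{thm:undec}).

In this paper we show that \emph{equivalence} remains decidable under
extensive divergence. Two predicates are multiplicity equivalent if
every tuple has equally many derivations for both. For unambiguous
definitions, this is equality of the least solutions. Our main result
(Theorem \ref{thm:main}) decides multiplicity equivalence for
\emph{levelled linear} systems over numbers and nested lists. Linearity
forbids copying a variable and asks each rule to remove a constructor.
The level condition forbids passing arguments from different nesting
depths to the same subgoal. There is no bound on arity or nesting
depth, and no relation is assumed between the unfoldings of the two
predicates. In particular, the result covers all linear systems over
numbers and flat lists of tuples of numbers.

The core of the proof is a small counterexample property for one
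nesting level, with a bound that is independent of the levels below. We
view a level as an automaton that reads several lists from both ends
and stores elements in registers. If its shortest counterexample has
length $n$, we find one with only $O(\log^3 n)$ distinct symbolic
elements (Lemma \ref{lem:colours}). Conversely, a counterexample with
$d$ distinct elements yields one of length polynomial in $d$ (Theorem
\ref{thm:plain}). Hence $n$ is bounded by a polynomial in $\log n$, and
thus by a constant. This gives a finitely branching inference rule that
removes an entire level at once. A Noetherianity theorem of Draisma
\cite{Dra19} then shows that every branch of a proof search is finite.

\subsubsection*{\bf Related Work}

The rules considered here are non-filtering in the sense of
\cite{IS17}, but need not be non-overlapping or have the finite
variable instantiation property. On the other hand, we require linear
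and levelled rules and we decide equivalence, so the two results are
incomparable. Cyclic proofs for inductive definitions in general are
studied by Brotherston and Simpson \cite{BS11}.

The closest result is the theorem of Harju and Karhum\"aki
\cite{HK91}, reproved by Worrell \cite{Wor13}, that multiplicity
equivalence of multitape automata is decidable. This is our case of
flat lists over a finite alphabet, read from one end. The corresponding
result for tree automata is due to Seidl \cite{Sei90}, and is also a
special case. So are linear context-free grammars, whereas equivalence
of arbitrary unambiguous grammars is a long-standing open problem
\cite{Mak22}, which we do not address. Boja\'nczyk et al.\ \cite{BFKM}
decide equivalence of weighted register automata on a single one-way
tape. Their registers can be tested repeatedly, while our rules consume
each value once. Linear systems over free terms, without a level
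condition, are essentially Raoult's rational tree relations
\cite{Rao97}.

In Separation Logic, entailment is undecidable in general
\cite{AGHKO14,IRV14}. It is decidable under progress, connectivity and
establishment conditions \cite{IRS13} and some relaxations of them
\cite{EIP21}, and Tatsuta et al.\ \cite{TNK19} give a complete cyclic
proof system for a fragment of this kind. Reversals of doubly linked
structures are treated in \cite{IRV14}. Our predicates can state that
two lists have the same length or mirror each other, which is beyond
monadic second order logic, and so beyond the fragment of \cite{IRS13}.

We use several ideas from elsewhere. The counting step in Lemma
\ref{lem:lasso} follows Lipshitz's elimination argument \cite{Lip88},
and letters with indeterminate coordinates are standard in
noncommutative identity testing \cite{FS13,Wor13}. The recursive
halving in Lemma \ref{lem:colours} is inspired by the hitting sets of
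Forbes and Shpilka \cite{FS13}. Its rank estimate adapts the lower
bound of Limaye, Malod and Srinivasan \cite{LMS16} for the square of
the palindrome polynomial. Deciding equivalence through stabilizing
chains of polynomial invariants follows Seidl, Maneth and Kemper
\cite{SMK18}, with Draisma's theorem in place of Hilbert's.

\section{Preliminaries}

We write $[i,j]$ for $\{i,\ldots,j\}$ and $[n]$ for $[1,n]$. There are
three sorts, $\mathsf{nat}$, $\mathsf{tree}$ and $\mathsf{list}$. A
\emph{signature} consists of the symbols $0$ and $\suc$ for numbers,
the list symbols
\[
\nil : \mathsf{list}, \qquad
{\cons} : \mathsf{tree} \times \mathsf{list} \to \mathsf{list}, \qquad
{\snoc} : \mathsf{list} \times \mathsf{tree} \to \mathsf{list},
\]
and finitely many \emph{tree symbols} $\fs : \mathsf{nat}^a \times
\mathsf{list}^b \to \mathsf{tree}$, where $a,b \geq 0$ depend on $\fs$.
The \emph{values} are the natural numbers, the finite trees
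$\fs(n_1,\ldots,n_a;l_1,\ldots,l_b)$ and the finite sequences of trees.
The symbols $\cons$ and $\snoc$ add an element at the front and at the
back of a list. The \emph{labels} of a list are the number arguments of
its elements, and its \emph{children} are their list arguments.

Each symbol denotes an injective function. Thus a term without repeated
variables matches a value in at most one way. The \emph{size} of a
value is the number of symbols in the unique $\snoc$-free ground term
that denotes it.

The \emph{level} of a position in a term is the number of times the
path to that position enters a list argument of a tree symbol. For
instance, in $\fs(n;u) \cons x$ the variables $n$ and $x$ have level
$0$, and $u$ has level $1$.

\subsection{Systems of Inductive Definitions}

A \emph{system} is a finite set of rules
\[
p(\pi_1,\ldots,\pi_a) \;\xleftarrow{\;c\;}\;
q_1(\vec{y}_1),\ldots,q_b(\vec{y}_b),
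\]
where $p$ and the $q_i$ are predicates of positive arity, the $\pi_i$
are terms, the $\vec{y}_i$ are tuples of variables, $b \geq 0$, and $c
\in \QQ$ is a weight. Omitted weights are $1$. The atom on the left is
the \emph{goal} and those on the right are the \emph{subgoals}.

\begin{definition}\label{def:levelled}
A rule is \emph{linear} if its goal contains a function symbol, and
each variable of the rule occurs exactly once in the goal and exactly
once among the subgoals. A linear rule is \emph{levelled} if any two
variables of the same subgoal have the same level in the goal. A system
is linear, or levelled, if all of its rules are.
\end{definition}

If no tree symbol has a list argument, every linear system is levelled.
The \emph{multiplicity} of a tuple $\vec{t}$ of values is
\begin{equation}\label{eq:sem}
\sem{p}(\vec{t}) = \sum c \cdot \prod_{i=1}^{b} \sem{q_i}(\nu(\vec{y}_i)),
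\end{equation}
where the sum is over the rules for $p$ whose goal matches $\vec{t}$,
and $\nu$ is the matching valuation. In a linear system, this is a
definition by induction on total size. If all weights are $1$, then
$\sem{p}(\vec{t})$ counts derivations, and the support of $\sem{p}$ is
the least solution for $p$. Such a system is \emph{unambiguous} if all
multiplicities are $0$ or $1$. It suffices for this that the system be
\emph{deterministic}, meaning that no tuple matches the goals of two
rules for the same predicate.

\begin{example}\label{ex:systems}
Take the tree symbols $\mathsf{node} : \mathsf{list} \to \mathsf{tree}$
and $\mathsf{num} : \mathsf{nat} \to \mathsf{tree}$. On each sort,
structural recursion gives deterministic levelled definitions of
equality $\mathit{eq}$ and of the universal predicate $\mathit{any}$.
The following rules are levelled too:
\[
\begin{array}{@{}l@{\qquad}l@{}}
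\mathit{mir}(\nil,\nil) \leftarrow &
\mathit{mir}(\mathsf{node}(u) \cons x,\ y \snoc \mathsf{node}(v))
  \leftarrow \mathit{mir}(u,v), \mathit{mir}(x,y) \\
\mathit{mir}'(\nil,\nil) \leftarrow &
\mathit{mir}'(x \snoc \mathsf{node}(u),\ \mathsf{node}(v) \cons y)
  \leftarrow \mathit{mir}'(u,v), \mathit{mir}'(x,y)
\end{array}
\]
They define mirror images of nested lists in opposite directions. The
next two predicates move the first element of a list to its end. The
second one keeps this element throughout the traversal:
\[
\begin{array}{@{}rcl@{}}
\mathit{rot}(a \cons x,\ y \snoc b) & \leftarrow & \mathit{eq}(a,b), \mathit{eq}(x,y) \\
\mathit{rot}'(a \cons x,\ y) & \leftarrow & \mathit{keep}(a,x,y) \\
\mathit{keep}(a,\ b \cons x,\ c \cons y) & \leftarrow & \mathit{eq}(b,c), \mathit{keep}(a,x,y) \\
\mathit{keep}(a,\ \nil,\ b \cons \nil) & \leftarrow & \mathit{eq}(a,b)
\end{array}
\]
Finally, $\mathit{blk}$ describes a sequence of blocks, each preceded by
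its length:
\[
\begin{array}{@{}l@{\qquad}l@{}}
\mathit{blk}(\nil) \leftarrow &
\mathit{blk}(\mathsf{num}(n) \cons x) \leftarrow \mathit{skip}(n,x) \\
\mathit{skip}(0,x) \leftarrow \mathit{blk}(x) &
\mathit{skip}(\suc(n),\ a \cons x) \leftarrow \mathit{any}(a), \mathit{skip}(n,x)
\end{array}
\]
In contrast, the rule $p(\mathsf{node}(u) \cons x, y) \leftarrow
q(u,x,y)$, which one would use to flatten a list of lists, is linear
but not levelled. \hfill\qed
\end{example}

The following is a version of the classical undecidability result for
two-tape automata \cite{RS59}.

\begin{theorem}\label{thm:undec}
Inclusion between least solutions is undecidable for deterministic
levelled linear systems.
\end{theorem}

Our main result, proved in \S\ref{sec:cyclic}, is that equivalence
behaves differently.

\begin{theorem}\label{thm:main}
Given a levelled linear system and predicates $p,q$ with the same
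argument sorts, one can decide whether $\sem{p} = \sem{q}$. In
particular, if the system is also unambiguous, one can decide whether
$p$ and $q$ have the same least solution.
\end{theorem}

A \emph{pop rule} has exactly one function symbol in its goal, which is
$\cons$ or $\snoc$. In the goal of a \emph{local rule}, neither $\cons$
nor $\snoc$ occurs, and all list arguments of tree symbols are
variables. A \emph{list predicate} has only list arguments.

\begin{lemma}\label{lem:normal}
It suffices to prove Theorem \ref{thm:main} when $p,q$ are list
predicates and every rule is a pop rule or a local rule.
\end{lemma}

Until \S\ref{sec:sl}, we fix a levelled linear system of this form.

\subsection{Expressions and Noetherianity}

An \emph{expression} over list variables $x_1,\ldots,x_m$ is a
polynomial with rational coefficients, whose indeterminates are atoms
$q(x_{i_1},\ldots,x_{i_a})$, such that every monomial contains each of
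the $m$ variables exactly once. For $m=0$ it is a constant. Replacing
atoms by their multiplicities turns an expression $E$ into a function
$\sem{E}$ of $m$ lists. We call $E$ \emph{valid} if $\sem{E}=0$. Our
task is to decide the validity of $p(\vec{x}) - q(\vec{x})$.

For a finite set $\Gamma$ of expressions, we write $\Gamma \Vdash E$ if
a positive power of $E$ lies in the ideal generated by all $G\theta$,
where $G \in \Gamma$ and $\theta$ maps the variables of $G$ to those of
$E$, not necessarily injectively. The ambient ring is the polynomial
ring over $\QQ$ in the finitely many atoms over the variables of $E$.
This is a radical membership problem, so it is decidable \cite{CLO}.

\begin{lemma}\label{lem:noether}
For every infinite sequence $E_1,E_2,\ldots$ of expressions, there is
an $n$ such that $\{E_1,\ldots,E_n\} \Vdash E_{n+1}$.
\end{lemma}

The number of variables may grow along the sequence. This is why we
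derive the lemma from \cite{Dra19} and not from Hilbert's basis
theorem.

\section{Cyclic Proofs for Inductive Predicate Equivalences}
\label{sec:cyclic}

We first bound the shortest counterexamples of two kinds of automata.
The second bound justifies the unfolding rule of our proof system.

Both kinds of automata read a tuple $\vec{w} = (w_1,\ldots,w_m)$ of
words, whose \emph{length} is $\sum_i |w_i|$. The tuple of empty words
is $\eps$. An \emph{end} is a pair $e \in [m] \times
\{\mathsf{left},\mathsf{right}\}$. If the word at $e$ is nonempty, then
$\vec{w}_e$ is the letter at that end and $\vec{w}-e$ is the tuple with
this letter removed. Sums over $e$ range over both ends of all nonempty
words.

\subsection{Two-Ended Automata}

Let $\FF$ be a field of characteristic zero, and let $V = \QQ^d$ be the
space of letters. A \emph{two-ended automaton} with $m$ tapes and
dimension $N$ consists of a row vector $\alpha$ and a column vector
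$\beta$ in $\FF^N$, and of $\QQ$-linear maps $A_e : V \to \FF^{N \times
N}$. It computes $\varphi = \alpha F$, where
\begin{equation}\label{eq:plain}
F(\eps) = \beta, \qquad
F(\vec{w}) = \sum_e A_e(\vec{w}_e)\, F(\vec{w}-e)
\quad (\vec{w} \neq \eps).
\end{equation}
The function $\varphi$ is linear in each letter. An \emph{$L$-lasso} is
a prefix of an infinite word $uvvv\cdots$ with $|u|=|v|=L$, or the
mirror image of such a prefix.

\begin{lemma}\label{lem:lasso}
Let $m \geq 1$ and $L \geq 2mN$. If $\varphi \neq 0$, then
$\varphi(\vec{w}) \neq 0$ for a tuple $\vec{w}$ in which some word is
an $L$-lasso.
\end{lemma}

The proof finds a linear relation between the values of $\varphi$ on
inputs that differ only near their ends. On a shortest counterexample,
this relation lets us drop letters at one end of a word and append
periodic letters at the other, until one word is almost entirely
periodic. A tape that carries a lasso can then be moved into the
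coefficient field. Repeating this for all tapes gives a length bound.

\begin{theorem}\label{thm:plain}
If a two-ended automaton with $m \geq 1$ tapes and dimension $N$
computes $\varphi \neq 0$, then $\varphi$ is nonzero on an input of
length at most $(4mN)^{3^m}$ whose letters are standard basis vectors.
\end{theorem}

What matters below is that this bound is polynomial in $N$ for fixed
$m$.

\subsection{Automata with Registers}

A \emph{colour} is a natural number $c$. Each colour has its own tuple
$z_c$ of indeterminates, and all these tuples have the same length. A
\emph{register automaton} with $m \geq 1$ tapes, $k \geq 1$ registers
and dimension $N$ consists of a row vector $\alpha \in \QQ^N$, a column
vector $\beta$, and $N \times N$ matrices $M_{e,j}$ for all ends $e$
and $j \in [k]$. The entries of $\beta$ and $M_{e,j}$ are formal power
series over $\QQ$ in $z_1,\ldots,z_k$. For $\vec{r} \in \NN^k$, we write
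$\beta(\vec{r})$ and $M_{e,j}(\vec{r})$ for the result of substituting
$z_{r_i}$ for each $z_i$.

The inputs are tuples of words of positive colours. The automaton
computes the power series $\varphi(\vec{w}) = \alpha
F(\vec{0},\vec{w})$, where $F(\vec{r},\eps) = \beta(\vec{r})$ and
\begin{equation}\label{eq:reg}
F(\vec{r},\vec{w}) = \sum_e \sum_{j \in [k]}
M_{e,j}(\vec{r})\, F(\vec{r}[j \leftarrow \vec{w}_e],\ \vec{w}-e)
\quad (\vec{w} \neq \eps).
\end{equation}
Applying a map $\kappa$ to the positive colours of $\vec{w}$ substitutes
$z_{\kappa(c)}$ for $z_c$ in $\varphi(\vec{w})$. Therefore
\begin{equation}\label{eq:natural}
\varphi(\vec{w}) = 0 \ \text{ implies } \ \varphi(\kappa(\vec{w})) = 0,
\text{ and conversely if $\kappa$ is injective.}
\end{equation}

\begin{lemma}\label{lem:colours}
Suppose that a register automaton is nonzero on an input of length $n
\geq 1$. Let $h = \lceil \log_2 (n+1) \rceil$, and let $t$ be the least
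integer with $2^t > N(n+1)^{2m+k}$. Then the automaton is nonzero on an
input of length $n$ with at most $m(h+2)(1+ht)$ distinct colours.
\end{lemma}

We prove this by identifying colours in neighbouring intervals of
increasing length. If many colours of two neighbours cannot be
identified, then $\varphi$ contains an exponentially large diagonal
matrix. A run can account for such a matrix around the place where its
two heads meet. It cannot account for two of them in disjoint places.

On inputs with $d$ colours, the registers can be stored in the state.
Combining Lemma \ref{lem:colours} with Theorem \ref{thm:plain} then
gives the following.

\begin{theorem}\label{thm:registers}
There is a computable function $B_0$ such that every nonzero register
automaton with $m$ tapes, $k$ registers and dimension $N$ is nonzero on
an input of length at most $B_0(m,k,N)$.
\end{theorem}

The bound depends neither on the power series nor on the length of the
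tuples $z_c$. Hence the weights may depend arbitrarily on the deeper
levels of the input.

\subsection{Inference Rules}

One level of a levelled linear system is a register automaton. A colour
stands for a generic tree, and a number is represented by the formal
sum $\sum_n \tau^n \suc^n(0)$. Removing an $\suc$ multiplies this sum by
$\tau$. So a register need not record how far a number has been counted
down.

\begin{lemma}\label{lem:small}
Given an expression $E$ with at least one variable, one can compute a
number $B(E)$ with the following property. For every set $D$ of lists,
if $\sem{E}$ is nonzero on a tuple of lists whose children lie in $D$,
then it is nonzero on such a tuple whose total length and labels are at
most $B(E)$.
\end{lemma}

A \emph{skeleton} is a tuple $\vec{u}$ of lists of terms
$\fs(\vec{n};\vec{y})$, where the $\vec{n}$ are numbers and the
$\vec{y}$ are list variables, none of which is repeated in $\vec{u}$.
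We define $E[\vec{u}]$ by substituting $\vec{u}$ for the variables of
$E$ and applying (\ref{eq:sem}) repeatedly, leaving subgoals of level
$1$ unexpanded. Pop and local rules do not inspect children, so each
matching is determined by $\vec{u}$. The process terminates because
each step removes a function symbol. By linearity and the level
condition, $E[\vec{u}]$ is an expression over the variables of
$\vec{u}$. For every valuation $\nu$, it satisfies
\begin{equation}\label{eq:unfold}
\sem{E[\vec{u}]}(\nu) = \sem{E}(\nu(\vec{u})).
\end{equation}
Let $\mathrm{Sk}(E)$ be the set of skeletons with one list for each
variable of $E$, and with total length and labels at most $B(E)$. It is
finite up to renaming.

\begin{figure}[htb]
\[
\begin{array}{@{}l@{\quad}c@{\quad}l@{}}
(\AX) & \dfrac{\top}{0 \approx 0} & \\[12pt]
(\UN) & \dfrac{\langle\, E[\vec{u}] \approx 0 \,\rangle_{\vec{u} \in \mathrm{Sk}(E)}}{E \approx 0}
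      & \text{$E$ has at least one variable} \\[12pt]
(\ID) & \dfrac{\top}{E \approx 0}
      & \text{$\Gamma \Vdash E$, where $\Gamma$ labels the proper ancestors}
\end{array}
\]
\caption{Inference rules for multiplicity equivalence.}
\label{fig:rules}
\end{figure}

A \emph{proof} is a finite tree in which every node is justified by a
rule of Figure \ref{fig:rules}. The infinite descent rule $(\ID)$ links
a leaf back to several ancestors at once. It needs no separate progress
condition, since every inner node is an application of $(\UN)$.

\begin{example}
Let $E = \mathit{mir}(x,y) - \mathit{mir}'(x,y)$, for the system of
Example \ref{ex:systems}. Consider the skeleton with lists
$\mathsf{node}(u_1) \cdots \mathsf{node}(u_n)$ and $\mathsf{node}(v_1)
\cdots \mathsf{node}(v_n)$. Its antecedent in $(\UN)$ is
\[
\prod_{i=1}^n \mathit{mir}(u_i,v_{n+1-i}) -
\prod_{i=1}^n \mathit{mir}'(u_i,v_{n+1-i}) \approx 0.
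\]
By telescoping, this expression lies in the ideal generated by the
instances $E(u_i,v_{n+1-i})$, so $(\ID)$ applies. All other skeletons
give $0$, and are closed by $(\AX)$. \hfill\qed
\end{example}

\subsection{Soundness and Completeness}

\paragraph{Soundness} By Lemma \ref{lem:small}, a counterexample to the
consequent of $(\UN)$ yields a counterexample of smaller nesting depth
to one of its antecedents. Following a backlink does not increase the
depth.

\begin{theorem}\label{thm:sound}
For a levelled linear system of pop and local rules, if $E \approx 0$
has a proof, then $E$ is valid.
\end{theorem}

\paragraph{Completeness} The \emph{proof search} starts from $E \approx
0$. At each open leaf it applies $(\AX)$ or $(\ID)$ if possible, and
otherwise $(\UN)$. It \emph{fails} if no rule applies, which happens
only at a nonzero constant. Lemma \ref{lem:noether} excludes infinite
branches.

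\begin{theorem}\label{thm:complete}
For a levelled linear system of pop and local rules, the proof search
terminates on every expression $E$. It returns a proof if $E$ is valid,
and fails otherwise.
\end{theorem}

Every step of the search is effective. Together with Lemma
\ref{lem:normal}, this proves Theorem \ref{thm:main}.

\section{Inductive Predicate Equivalences in Separation Logic}
\label{sec:sl}

We use symbolic heaps with tagged cells $x \mapsto
\mathit{tag}(\vec{y})$, and a location $\nul$ that is never allocated.
As usual, $\emp$ describes the empty heap, a points-to atom describes a
single cell, and $*$ is disjoint union. A number or a tree is
represented at one location, and a list between two locations. Each
variable $y$ is accordingly assigned one or two location variables
$\hat{y}$. Terms are translated as follows:
\[
\begin{array}{@{}rcl@{}}
\enc{y}(\vec{x}) & = & \vec{x} \approx \hat{y} \wedge \emp \\
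\enc{0}(x) & = & x \mapsto 0() \\
\enc{\suc(\pi)}(x) & = & \exists u \,.\, x \mapsto \suc(u) * \enc{\pi}(u) \\
\enc{\fs(\boldsymbol{\pi};\boldsymbol{\lambda})}(x) & = &
  \exists \vec{u},\vec{v} \,.\, x \mapsto \fs(\vec{u},\vec{v}) *
  \mathop{*}_i \enc{\pi_i}(u_i) * \mathop{*}_j \enc{\lambda_j}(v_j,\nul) \\
\enc{\nil}(x,x') & = & x \approx x' \wedge \emp \\
\enc{\pi \cons \lambda}(x,x') & = &
  \exists u,v \,.\, x \mapsto \mathsf{cell}(u,v) * \enc{\pi}(u) * \enc{\lambda}(v,x') \\
\enc{\lambda \snoc \pi}(x,x') & = &
  \exists u,v \,.\, \enc{\lambda}(x,v) * v \mapsto \mathsf{cell}(u,x') * \enc{\pi}(u)
\end{array}
\]
The \emph{heap encoding} of a linear system with weights $1$ replaces
each rule by
\[
\hat{p}(\vec{x}_1,\ldots,\vec{x}_a) \leftarrow
\exists \hat{\vec{y}}_1 \ldots \hat{\vec{y}}_b \,.\,
\enc{\pi_1}(\vec{x}_1) * \cdots * \enc{\pi_a}(\vec{x}_a) *
\hat{q}_1(\hat{\vec{y}}_1) * \cdots * \hat{q}_b(\hat{\vec{y}}_b).
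\]
We write $p^\circ$ for the atom $\hat{p}(\vec{x}_1,\ldots,\vec{x}_a)$ in
which every list argument ends in $\nul$ and the other parameters are
distinct variables.

\begin{example}
The formula $\mathit{mir}^\circ$ describes two disjoint nested singly
linked lists that mirror each other. Its recursive rule allocates the
first cell of one list and the last cell of the other, and so violates
the restrictions of \cite{IRS13}. The encoding of $\mathit{mir}'$
allocates the cells of each list in the opposite order. \hfill\qed
\end{example}

\begin{theorem}\label{thm:sl}
Let $p,q$ be predicates with the same argument sorts in an unambiguous
levelled linear system. Then $p^\circ$ and $q^\circ$ have the same
models if and only if $\sem{p}=\sem{q}$. Hence their equivalence is
decidable. The entailment $p^\circ \models q^\circ$ is undecidable for
this class.
\end{theorem}

\section{Conclusions}

We have given a complete cyclic proof system, and a decision procedure,
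for multiplicity equivalence of levelled linear predicates over numbers
and nested lists. The unfoldings of the two sides are never matched
within a level. Instead, the level is removed by a single rule, whose
soundness rests on a small counterexample property for two-ended
register automata.

Two questions remain. First, our termination argument gives no
complexity bound. Second, we do not know whether the level condition
can be dropped. A partly consumed number can be kept in a register
because removing a successor only multiplies its generic value by a
scalar. A partly consumed list has no such representation, so
predicates like the flattening of a list of lists need a further idea.

\appendix

\section{Additional Material}

\subsection{Proof of Theorem \ref{thm:undec}}

Let $g,h$ be non-erasing morphisms on words over a finite alphabet. Take
the letters as the only tree symbols, all nullary, so that lists are
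words. Write $w \cons x$ for prefixing the word $w$ to $x$. For all
letters $a$, take the rules
\[
\begin{array}{@{}l@{\qquad}l@{}}
p(a \cons x,\ g(a) \cons y) \leftarrow p'(x,y) & \\
p'(a \cons x,\ g(a) \cons y) \leftarrow p'(x,y) & p'(\nil,\nil) \leftarrow \\
q(a \cons x,\ h(a) \cons y) \leftarrow q(x,y) & q(\nil,\ a \cons y) \leftarrow \mathit{any}(y) \\
q(a \cons x,\ w \cons y) \leftarrow \mathit{any}(x), \mathit{any}(y)
  & \text{for } |w| = |h(a)|,\ w \neq h(a) \\
q(a \cons x,\ w \cons \nil) \leftarrow \mathit{any}(x)
  & \text{for } |w| < |h(a)|.
\end{array}
\]
This system is deterministic, linear and levelled. Here $p(u,v)$ holds
iff $u$ is nonempty and $v = g(u)$, and $q(u,v)$ holds iff $v \neq
h(u)$. So $p$ entails $q$ iff the instance $(g,h)$ of Post's
correspondence problem has no solution. \qed

\subsection{Proof of Lemma \ref{lem:normal}}

Add a tree symbol $\mathsf{num} : \mathsf{nat} \to \mathsf{tree}$. By
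linearity, tuples that contain it have multiplicity $0$ for all old
predicates. If $p$ is not a list predicate, replace it by a fresh
predicate with one rule, whose only subgoal is $p$. Its goal wraps each
tree argument $y$ as $y \cons \nil$ and each number argument $n$ as
$\mathsf{num}(n) \cons \nil$. Do the same for $q$. This preserves and
reflects equivalence.

Next, apply the following steps as long as possible, with a fresh
predicate $r$ each time.
\begin{itemize}
\item Suppose that a rule is not a pop rule, and that an argument of
its goal $p(\ldots)$ is $\pi \cons \lambda$. Change the goal to
$r(\ldots,\pi,\lambda,\ldots)$, and add the pop rule $p(\ldots,y \cons
x,\ldots) \leftarrow r(\ldots,y,x,\ldots)$, whose other arguments are
variables. Treat $\snoc$ symmetrically.
\item Let $\lambda_1,\ldots,\lambda_j$ be all the list arguments of the
tree symbols of level $0$ in a goal, and suppose that one of them is
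not a variable. Replace them by fresh variables $x_1,\ldots,x_j$, and
replace the subgoals of positive level by $r(x_1,\ldots,x_j)$. Add a
rule with goal $r(\lambda_1,\ldots,\lambda_j)$ and the removed
subgoals.
\end{itemize}
Both steps preserve linearity, the level condition and the
multiplicities of the existing predicates. Each divides the function
symbols of one goal into two nonempty parts, so the process terminates.
At that point every rule is a pop rule or a local rule. \qed

\subsection{Proof of Lemma \ref{lem:noether}}

We use \cite[Theorem 1]{Dra19} in the following form. Let $P$ be a
polynomial functor of finite degree on finite-dimensional complex
vector spaces. A \emph{closed subset} $X$ of $P$ assigns to each space
$U$ a Zariski closed set $X(U) \subseteq P(U)$, such that $P(\psi)$
maps $X(U)$ into $X(U')$ for every linear map $\psi : U \to U'$. Then
every descending chain of closed subsets stabilizes.

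Take $P(U) = \bigoplus_q U^{\otimes a_q}$, where $q$ ranges over the
list predicates and $a_q$ is the arity of $q$. An expression $E$ over
$x_1,\ldots,x_m$ defines a polynomial map $E_U : P(U) \to U^{\otimes
m}$. In each monomial, we take the tensor product of the components
named by its atoms, and put the factor of $x_i$ in position $i$. Since
each variable occurs exactly once, $E_{U'} \circ P(\psi) =
\psi^{\otimes m} \circ E_U$. Hence the common zeros of $E_1,\ldots,E_n$
form a closed subset $X_n$, and $X_n = X_{n+1}$ for some $n$.

Let $U$ have a basis indexed by the variables of $E_{n+1}$. The
coordinates of $P(U)$ are the atoms over these variables, and the
coordinates of $(E_i)_U$ are the polynomials $E_i\theta$. Thus $E_{n+1}$
vanishes on all common complex zeros of the $E_i\theta$ with $i \leq
n$. By the Nullstellensatz, a power of $E_{n+1}$ lies in the ideal they
generate over $\CC$. All these polynomials are rational, so the same
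holds over $\QQ$. \qed

\subsection{Proof of Lemma \ref{lem:lasso}}

A \emph{generic letter} is a vector of $d$ indeterminates, and distinct
generic letters have no indeterminate in common. By multilinearity, $F$
and (\ref{eq:plain}) extend to words with generic letters. A nonzero
polynomial over $\FF$ is nonzero at some rational point. So it suffices
to find the required input with generic letters.

\paragraph{A relation at the ends.} For $i \in [m]$, take distinct
generic letters $x^i_1,\ldots,x^i_L$ and $y^i_1,\ldots,y^i_L$. For
$\vec{a},\vec{b} \in [0,L]^m$ and a tuple $T$ of words, let
\[
W_{\vec{a},\vec{b}}(T) =
\big( x^i_{a_i} \cdots x^i_1 \; T_i \; y^i_1 \cdots y^i_{b_i} \big)_{i \in [m]}.
\]
Call $(\vec{a},\vec{b})$ a \emph{boundary point} if one of its $2m$
coordinates is $0$. At any other point, (\ref{eq:plain}) removes only
letters $x$ and $y$. By induction on the sum of the coordinates,
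$\varphi(W_{\vec{a},\vec{b}}(T))$ is therefore a linear combination of
the entries of the vectors $F(W_{\vec{a}',\vec{b}'}(T))$ at the
boundary points. Its coefficients are polynomials in $x,y$ that do not
depend on $T$.

There are at most $2mN(L+1)^{2m-1}$ such entries, which is less than
the number $(L+1)^{2m}$ of points. So the coefficient vectors are
linearly dependent over $\FF(x,y)$. Clearing denominators gives
polynomials $c_{\vec{a},\vec{b}}(x,y)$, not all zero, with
\begin{equation}\label{eq:relation}
\sum_{\vec{a},\vec{b}} c_{\vec{a},\vec{b}}(x,y)\,
\varphi(W_{\vec{a},\vec{b}}(T)) = 0
\end{equation}
for every $T$, and after any substitution of letters for $x,y$.

\paragraph{The leading part.} Order $\ZZ^m$ lexicographically. Let
$\vec{n}$ be the least vector of word lengths on which $\varphi$ is not
identically zero. A word of length at most $2L$ is an $L$-lasso, so we
may assume $n_i > 2L$ for all $i$. Let $\vec{g}$ be the greatest value
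of $\vec{a}+\vec{b}$ with $c_{\vec{a},\vec{b}} \neq 0$. Let
$\vec{a}^*$ be the greatest $\vec{a}$ with $c_{\vec{a},\vec{g}-\vec{a}}
\neq 0$, and put $\vec{b}^* = \vec{g}-\vec{a}^*$. If $T$ has lengths
$\vec{n}-\vec{g}$, then by the minimality of $\vec{n}$ only the terms
with $\vec{a}+\vec{b} = \vec{g}$ remain in (\ref{eq:relation}).

\paragraph{Sliding.} For each $i$, choose a sequence $(v^i_p)_{p \in
\ZZ}$ of generic letters such that $v^i_{p+L} = v^i_p$ for $p > n_i$
and $v^i_{p-L} = v^i_p$ for $p \leq 0$. Apart from the consequences of
these equations, all letters are distinct. For $\vec{j} \in \ZZ^m$, let
\[
P(\vec{j}) = \varphi\big( (v^i_{j_i+1} \cdots v^i_{j_i+n_i})_{i \in [m]} \big).
\]
Then $P(\vec{0}) \neq 0$. Let $\vec{j}$ be the greatest point of the
box $\{\vec{j} : |j_i| \leq n_i - L \text{ for all } i\}$ with
$P(\vec{j}) \neq 0$.

In (\ref{eq:relation}), let $T_i$ be the factor of $v^i$ from position
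$j_i+a^*_i+1$ to position $j_i+n_i-b^*_i$. Substitute the $L$ letters
before this factor for $x^i_L,\ldots,x^i_1$, and the $L$ letters after
it for $y^i_1,\ldots,y^i_L$. We obtain
\[
\sum_{\vec{a}} c_{\vec{a},\vec{g}-\vec{a}} \cdot
P(\vec{j}+\vec{a}^*-\vec{a}) = 0.
\]
The letters substituted for the $x^i_p$ have positions at most $j_i+L
\leq n_i$. Those substituted for the $y^i_p$ have later positions, at
least $j_i+n_i-L+1 \geq 1$. So the two windows never meet the same
periodic part, and all substituted letters are distinct. Hence
$c_{\vec{a}^*,\vec{b}^*}$ remains nonzero.

It follows that $P(\vec{j}') \neq 0$ for some $\vec{j}' = \vec{j} +
\vec{a}^* - \vec{a}$ that is greater than $\vec{j}$. This point lies
outside the box, so $|j'_i| > n_i - L$ for some $i$. If $j'_i > 0$, the
$i$-th word of $P(\vec{j}')$ has fewer than $L$ letters before the right
periodic part. If $j'_i < 0$, it has fewer than $L$ letters after the
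left periodic part. In both cases it is an $L$-lasso. \qed

\subsection{Proof of Theorem \ref{thm:plain}}

Call a directed graph with edge labels in $V$ \emph{thin} if, from any
vertex to any vertex, it has at most one path of each length. An
$L$-lasso labels a path in a graph with $2L$ vertices in which all
out-degrees are $1$ or all in-degrees are $1$. Such a graph is thin.

\paragraph{Eliminating tapes.} Let $J \subseteq [m]$, and for each $i
\in J$ take a thin graph with $g_i$ vertices and an indeterminate
$X_i$. For tuples $a,b$ of vertices of these graphs, and a tuple
$\vec{w}$ of words on the tapes outside $J$, define the power series
\[
G_{a,b}(\vec{w}) = \sum_{\rho} \Big( \prod_{i \in J} X_i^{|\rho_i|} \Big)\,
F(\vec{w}, \mathrm{label}(\rho)).
\]
Here $\rho$ ranges over the tuples of paths from $a$ to $b$. By
thinness, distinct $\rho$ contribute to distinct monomials. So $\alpha
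G_{a,b}(\vec{w}) \neq 0$ iff $\varphi(\vec{w},\mathrm{label}(\rho))
\neq 0$ for some $\rho$.

Collect the $G_{a,b}$ into a vector $G$ of dimension $N_J = N \prod_{i
\in J} g_i^2$. Apply (\ref{eq:plain}) to each summand. For the tapes in
$J$, this splits off the first or last edge of a path, and we get
\[
G(\eps) = C\,G(\eps) + \beta', \qquad
G(\vec{w}) = C\,G(\vec{w}) + \sum_e A'_e(\vec{w}_e)\, G(\vec{w}-e)
\quad (\vec{w} \neq \eps).
\]
The entries of $C$ are linear forms in the $X_i$, the matrix $A'_e$ is
block diagonal with blocks $A_e$, and $\beta'_{a,b}$ is $\beta$ if
$a=b$ and $0$ otherwise. Since $\det(I-C)$ has constant term $1$, we may
multiply by $(I-C)^{-1}$. Thus each $\alpha G_{a,b}$ is computed by a
two-ended automaton of dimension $N_J$ over $\FF(X_i : i \in J)$, on
the tapes outside $J$.

\paragraph{Iteration.} Start with $J = \emptyset$. We maintain that
$\varphi$ is nonzero on an input whose words on $J$ label paths in the
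chosen graphs, that is, that some $\alpha G_{a,b}$ is nonzero. While $J
\neq [m]$, apply Lemma \ref{lem:lasso} to $\alpha G_{a,b}$ with $L =
2mN_J$. This adds one tape to $J$, with a graph of $4mN_J$ vertices.
The quantity $4mN_J$ is cubed at each step, so in the end $4mN_J =
(4mN)^{3^m}$.

When $J = [m]$, Cramer's rule writes the nonzero series $\alpha
G_{a,b}$ as a polynomial of degree less than $N_J$ divided by
$\det(I-C)$. The lowest homogeneous part of the series is that of this
numerator. So $\varphi$ is nonzero on an input of length less than
$N_J$. By multilinearity, its letters can be replaced by basis vectors.
\qed

\subsection{Proof of Lemma \ref{lem:colours}}

Call an input \emph{good} if $\varphi$ is nonzero on it. By
(\ref{eq:natural}), there is a good input whose $n$ positions have the
distinct colours $1,\ldots,n$. We treat its words one after the other,
and only identify colours within the current word. It suffices to leave
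at most $(h+2)(1+ht)$ colours in each word.

\paragraph{Merging.} Repeated halving organizes the positions of the
current word into a binary tree of intervals, of height at most $h$.
Visit its inner nodes in post-order, from left to right. At a node $Z$
with halves $X$ and $Y$, repeat the following step as long as the input
can be kept good: identify a colour of $X$ that does not occur in $Y$
with a colour of $Y$ that does not occur in $X$.

Suppose that afterwards $a$ colours occur in $X$ but not in $Y$, and
$b$ occur in $Y$ but not in $X$. Then $Z$ has $\min(a,b)$ more colours
than the more colourful of its halves. Call $Z$ \emph{heavy} if
$\min(a,b) \geq t$. Once a heavy node is found, we skip all its proper
ancestors.

We show below that no second heavy node is found. A visited node with
no heavy node in its subtree has at most $1+ht$ colours. If there is a
heavy node $Z$, the word is covered by the two halves of $Z$ and by the
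at most $h$ siblings of $Z$ and of its ancestors. In either case the
bound follows.

\paragraph{A diagonal matrix.} Suppose that a second heavy node $Z' =
X'Y'$ is found after $Z = XY$, and consider the good input at that
moment. The node $Z'$ is disjoint from $Z$ and lies to its right. The
colours of $Z$ occur only in $Z$, and likewise for $Z'$.

Choose colours $u_1,\ldots,u_t$ that occur only in $X$, and
$v_1,\ldots,v_t$ that occur only in $Y$. When the visit of $Z$ ended,
identifying $u_i$ with $v_i$ made $\varphi$ zero. By
(\ref{eq:natural}), this is still so, because later steps identified
only colours outside $Z$.

For $\sigma,\rho \in \{0,1\}^t$, let $X_\sigma$ be $X$ with $u_i$
replaced by $v_i$ whenever $\sigma_i = 1$. Let $Y_\rho$ be $Y$ with
$v_i$ replaced by $u_i$ whenever $\rho_i = 1$. If $\sigma = \rho$, this
is a permutation of colours. Otherwise it identifies some $u_i$ with
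$v_i$. Define $X'_{\sigma'}$ and $Y'_{\rho'}$ in the same way. Let $H$
be the matrix whose entry in row $(\sigma,\rho')$ and column
$(\rho,\sigma')$ is the value of $\varphi$ when the current word is
\[
\cdots\, X_\sigma\, Y_\rho\, \cdots\, X'_{\sigma'}\, Y'_{\rho'}\, \cdots
\]
and all other positions are unchanged. By (\ref{eq:natural}), the entry
is nonzero iff $\sigma = \rho$ and $\sigma' = \rho'$. So $H$ has rank
$4^t$ over the fraction field of the ring of power series.

\paragraph{An upper bound on its rank.} Expand $\varphi$ by
(\ref{eq:reg}). Stop each branch of the expansion as soon as all of $X$
or all of $Y'$ has been removed. Until then, no position between $X$
and $Y'$ has been removed. Group the branches by their final
\emph{configuration}: the number of letters removed at each end, the
register contents, and the index in $[N]$. There are at most
$N(n+1)^{2m+k}$ configurations.

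Each configuration contributes the product of two factors. The first is
the total weight of the branches leading to it, which depends only on
$(\sigma,\rho')$. The second is an entry of $F$ on the remaining input.
It does not depend on $\sigma$ if $X$ has been removed, and it does not
depend on $\rho'$ if $Y'$ has been removed. In the first case, the rows
of the contribution with the same $\rho'$ are multiples of a single
row. In the second case, this holds for the rows with the same
$\sigma$. So each configuration contributes a matrix of rank at most
$2^t$. Hence $4^t \leq 2^t N (n+1)^{2m+k}$, which contradicts the
choice of $t$. \qed

\subsection{Proof of Theorem \ref{thm:registers}}

Let $n$ be the least length of an input with nonzero value, and assume
$n \geq 1$. Take $h,t$ as in Lemma \ref{lem:colours}, and let $d =
m(h+2)(1+ht)$. After renaming, $\varphi$ is nonzero on an input with
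colours in $[d]$.

Identify these colours with the basis of $\QQ^d$, and stack the vectors
$F(\vec{r},\vec{w})$ for $\vec{r} \in [0,d]^k$. Then (\ref{eq:reg}),
extended linearly in each letter, becomes (\ref{eq:plain}) for a
two-ended automaton of dimension $N(d+1)^k$ over the fraction field of
$\QQ[[z_0,\ldots,z_d]]$. Theorem \ref{thm:plain} and the minimality of
$n$ give
\[
2^{h-1} \;\leq\; n \;\leq\; \big( 4mN(d+1)^k \big)^{3^m}.
\]
Since $t \leq \log_2 N + (2m+k)h + 1$, the right-hand side is bounded
by an explicit polynomial in $h$ that depends only on $m,k,N$. This
gives a computable bound on $h$, and hence on $n$. \qed

\subsection{Proof of Lemma \ref{lem:small}}

Let $x_1,\ldots,x_m$ be the variables of $E$. Only the children of one
tuple matter, so we may assume that $D$ is finite.

\paragraph{Generic trees.} Let $z_c$ consist of indeterminates
$\tau_{c,i}$, for $i$ up to the largest number of labels of a tree
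symbol, and $\xi_{c,\fs,\vec{l}}$, for each tree symbol $\fs$ and each
suitable tuple $\vec{l}$ over $D$. Define the formal sums
\[
\gamma_{c,i} = \sum_{n} \tau_{c,i}^{\,n}\, \suc^n(0), \qquad
g_c = \sum_{\fs,\vec{n},\vec{l}} \xi_{c,\fs,\vec{l}}
\Big( \prod_i \tau_{c,i}^{\,n_i} \Big)\, \fs(\vec{n};\vec{l}).
\]
Extend multiplicities linearly in each number argument, each tree
argument and each element of a list argument. The results are power
series, since only finitely many terms contribute to each monomial. Let
$\varphi(\vec{w})$ be the value of $\sem{E}$ on the lists obtained from
$\vec{w}$ by replacing each colour $c$ by $g_c$.

Suppose that the colours in $\vec{w}$ are distinct. Then the tuples of
lists with the same lengths as $\vec{w}$ and with children in $D$
correspond to distinct monomials. The coefficient of such a monomial in
$\varphi(\vec{w})$ is the value of $\sem{E}$ on the tuple, and the
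exponents of the $\tau_{c,i}$ are its labels.

\paragraph{States.} Let $K$ be the largest arity of a predicate, and
put $k = mK+1$. Give each register $j \in [k]$ a tree variable $y_j$
and number variables $n_{j,i}$. A \emph{state} is a possibly empty
product $\mu$ of atoms over these variables and $x_1,\ldots,x_m$, in
which no variable is repeated and $y_j$ does not occur together with
any $n_{j,i}$. The number $N$ of states is computable and does not
depend on $D$.

Let $F_\mu(\vec{r},\vec{w})$ be $0$ if $w_i$ is nonempty for some $x_i$
that does not occur in $\mu$. Otherwise let it be the product of the
multiplicities of the atoms of $\mu$, where $x_i$ is the list of
generic trees given by $w_i$, $y_j$ is $g_{r_j}$, and $n_{j,i}$ is
$\gamma_{r_j,i}$. The monomials of $E$ are states. So $\varphi(\vec{w})
= \alpha F(\vec{0},\vec{w})$, where $\alpha$ lists the coefficients of
$E$.

\paragraph{Transitions.} In each nonempty state $\mu$, select one atom,
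choosing an atom without list arguments if there is one. Apply
(\ref{eq:sem}) to the selected atom. Each rule contributes as follows.
\begin{itemize}
\item A pop rule applies only if every atom of $\mu$ has a list
argument. Then $\mu$ has at most $mK$ variables, so some register $j$
has no variable in $\mu$. The rule contributes its weight times
$F_{\mu'}(\vec{r}[j \leftarrow \vec{w}_e], \vec{w}-e)$, or nothing if
the word at its end $e$ is empty. Here $\mu'$ has the subgoals in place
of the selected atom, with $y_j$ for the removed element.
\item A local rule contributes a polynomial in
$z_{r_1},\ldots,z_{r_k}$ times $F_{\mu'}(\vec{r},\vec{w})$, where $\mu'$
has the subgoals of level $0$ in place of the selected atom. Indeed,
matching $g_{r_j}$ against a symbol $\fs$ gives a sum over $\vec{l}$
with factors $\xi_{r_j,\fs,\vec{l}}$, and replaces $y_j$ by the
variables $n_{j,i}$. In each summand, the subgoals of level $1$ have
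arguments in $D$ by the level condition, so they are rational numbers.
Matching $\gamma_{r_j,i}$ against $\suc$ gives a factor $\tau_{r_j,i}$
and leaves $\gamma_{r_j,i}$. Matching it against $0$ removes $n_{j,i}$.
Matching $x_i$ against $\nil$ removes $x_i$, and $F_{\mu'}$ then tests
that $w_i$ is empty.
\end{itemize}
We obtain
\[
F(\vec{r},\vec{w}) = C(\vec{r})\, F(\vec{r},\vec{w}) + \beta_0(\vec{w}) +
\sum_{e,j} P_{e,j}\, F(\vec{r}[j \leftarrow \vec{w}_e],\ \vec{w}-e).
\]
Here the $P_{e,j}$ are rational matrices. The vector $\beta_0(\vec{w})$
is the unit vector of the empty state if $\vec{w} = \eps$, and is $0$
otherwise. The entries of $C$ are polynomials of degree at most $\ell$,
the largest number of function symbols in a goal.

A local rule contributes to the constant term of $C$ only if all its
function symbols are $0$ or $\nil$. Such a rule strictly decreases the
number of variables of the state. So the constant term of $C$ is
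nilpotent, and $\delta = \det(I-C)$ has constant term $1$. Therefore
$\varphi$ is computed by the register automaton with $M_{e,j} =
(I-C)^{-1} P_{e,j}$ and $\beta = (I-C)^{-1} \beta_0(\eps)$.

\paragraph{The bounds.} By hypothesis $\varphi \neq 0$. By Theorem
\ref{thm:registers} and (\ref{eq:natural}), we have $\varphi(\vec{w})
\neq 0$ for an input of length $n \leq B_0 := B_0(m,k,N)$ with the
distinct colours $1,\ldots,n$. Expanding (\ref{eq:reg}) writes
$\varphi(\vec{w})$ as a sum of products of $n+1$ fractions. Each
fraction has a denominator $\delta(\vec{r})$ with $\vec{r} \in
[0,n]^k$, and its numerator and denominator have degree at most $\ell
N$. Put
\[
\Delta = \prod_{\vec{r} \in [0,n]^k} \delta(\vec{r})^{n+1}.
\]
Then $\Delta \cdot \varphi(\vec{w})$ is a nonzero polynomial of degree
at most $\ell N (n+1)^{k+1}$. Since $\Delta$ has constant term $1$, the
series $\varphi(\vec{w})$ has a nonzero coefficient of at most this
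degree. So $B(E) = \ell N (B_0+1)^{k+1}$ bounds both the length and the
labels of a tuple on which $\sem{E}$ is nonzero. It does not depend on
$D$. \qed

\subsection{Proof of Theorem \ref{thm:sound}}

Let $D_0 = \emptyset$, and let $D_{h+1}$ be the set of lists whose
children all lie in $D_h$. These sets form an increasing chain that
contains every list. Say that an expression \emph{fails at $h$} if it
is nonzero under a valuation with values in $D_h$.

Suppose that the root of a proof is not valid. Choose the least $h$ at
which some node fails. An $(\AX)$ node never fails. If an $(\ID)$ node
fails under a valuation $\nu$, then some generator $G\theta$ of the
ideal is nonzero under $\nu$. In that case the ancestor $G$ fails at
$h$, under $\nu \circ \theta$. So some $(\UN)$ node $E$ fails at $h$.
Since $E$ has a variable, $h \geq 1$. By Lemma \ref{lem:small} with $D
= D_{h-1}$ and by (\ref{eq:unfold}), an antecedent of $E$ fails at
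$h-1$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:complete}}

The search tree is finitely branching. On an infinite branch
$E_1,E_2,\ldots$, Lemma \ref{lem:noether} would make $(\ID)$ applicable
at some $E_{n+1}$, and the search would have closed the branch there.
By K\"onig's Lemma, the search terminates.

If $E$ is valid, then every node is valid by (\ref{eq:unfold}). So no
nonzero constant appears, and the search returns a proof. If $E$ is not
valid, it has no proof by Theorem \ref{thm:sound}, so the search fails.
\qed

\subsection{Proof of Theorem \ref{thm:sl}}

The translations of $\nil \snoc \pi$ and $\pi \cons \nil$ are
equivalent, and so are those of $(\pi \cons \lambda) \snoc \pi'$ and
$\pi \cons (\lambda \snoc \pi')$. These two equations rewrite every
ground term to its $\snoc$-free form. Hence $\enc{t}$ is well defined
up to equivalence for each value $t$. By induction on a term $\pi$ with
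distinct variables $\vec{y}$, we also have, for each valuation $\nu$,
\[
\enc{\nu(\pi)}(\vec{x}) \;\equiv\;
\exists \hat{\vec{y}} \,.\, \enc{\pi}(\vec{x}) *
\mathop{*}_{y \in \vec{y}} \enc{\nu(y)}(\hat{y}).
\]
Each variable of a rule occurs in exactly one subgoal position.
Induction on derivations, in both directions, therefore shows that
$\hat{p}(\vec{x}_1,\ldots,\vec{x}_a)$ is equivalent to the disjunction
of the formulae $\enc{t_1}(\vec{x}_1) * \cdots * \enc{t_a}(\vec{x}_a)$
over all $\vec{t}$ with $\sem{p}(\vec{t}) \neq 0$.

Now let all list arguments end in $\nul$. Each such formula has a
model, built from fresh locations. Moreover, a model determines
$\vec{t}$. A list is empty exactly when it starts at $\nul$, and
otherwise the tags and pointers of the cells determine the value
recursively. So $p^\circ \models q^\circ$ iff the least solution for
$p$ is included in that for $q$. The claims now follow from Theorems
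\ref{thm:undec} and \ref{thm:main}. \qed

\end{document}
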